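# Complete First-Order Conditions at Regular Points of Constrained Mixed-Integer Optimal Control Problems, and Their Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer optimal control problems whose admissible modes depend on the state are commonly relaxed to problems with vanishing constraints, solved locally, and rounded. Kirches, Lenders, and Manns proved that rounding yields $\varepsilon$-feasible controls, and left optimality conditions in function space open. We address this question for ordinary differential equations with $C^2$ data, a fixed initial state, and a free terminal state. The usual multiplier rules turn out to be incomplete: a relaxed control can be a strict local minimizer on every grid although its own rounding is exactly feasible and better. The missing conditions are inequalities indexed by finite switching sequences. We prove a dichotomy for regular relaxed controls, meaning those that satisfy a rank condition on the active constraints and a transversality condition at finitely many junctions. If the maximum principle and the new inequalities hold, then no feasible control is better to first order in the integrated control deviation. Otherwise, every grid of small width $h$ carries an exactly feasible binary control that is $O(h)$-close and better by at least $h$. When only one constraint is active at a time, the inequalities reduce to finitely many linear conditions at each time. In general there is no such reduction: first-order optimality and local optimality of a regular point are undecidable, even for fixed numbers of modes and constraints.

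**Key words.** Optimal Control, Mixed-Integer Optimization, Vanishing Constraints, Maximum Principle, Sum-Up Rounding, Undecidability

**AMS subject classifications.** 49K15, 49M25, 93C30, 03D35

## 1. Introduction

This article deals with a system that switches among modes $i\in\Omega:=\{1,\dots,M\}$, where the state decides which modes may be used:

$$
\text{(MIOCP)}\qquad\left\{\begin{array}{lll}
\min\limits_{x,\,i(\cdot)}&\phi(x(T))\\
\text{s.t.}&\dot x(t)=f_{i(t)}(x(t)),\quad x(0)=x^0&\text{a.e. }t\in[0,T],\\
&c_k(x(t))\ge0\ \text{ whenever } i(t)\in I_k&\text{a.e. }t\in[0,T],\ 1\le k\le m.
\end{array}\right.
$$

The set $I_k\subseteq\Omega$ lists the modes to which constraint $k$ applies. An ordinary state constraint has $I_k=\Omega$.

Kirches, Lenders, and Manns [12] extended the relaxation and rounding theory of Sager, Bock, and Diehl [19] to this class. Their relaxation has vanishing constraints in the sense of [1]. Their rounding rule, analyzed further in [15], turns a feasible relaxed control into a binary one whose objective error and constraint violation are of the order of the grid width. They name optimality conditions in function space as the first topic for future work. The question matters in computations, because the relaxation is nonconvex and is solved only locally. Without such conditions, one does not know whether the computed value bounds the objective of nearby integer controls.

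Necessary conditions for mixed-integer control were derived by a time transformation in [8], and the vanishing constraints arising from such transformations are studied in [16]. The hybrid maximum principle treats a prescribed finite sequence of modes, see [5]. Discrete-time hybrid systems are considered in [10]. Goh's Lie bracket conditions for singular controls go back to [9]. A second-order theory for a scalar control and a scalar state constraint is given in [2]. Relaxation gaps are related to abnormal multipliers in [7, 17]. We are not aware of earlier conditions that characterize first-order optimality for (MIOCP) against all nearby switching patterns.

**Contributions.** Our main results are Theorems 5.3 and 8.1.

- *Incompleteness of the usual conditions:* In Section 3, sum-up rounding improves a strict local minimizer of the discretized relaxation without violating any constraint.
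- *Necessary conditions and exact feasibility:* In Section 4 we prove a maximum principle of Fritz John type with an additional *cycle inequality*. If no abnormal multiplier exists, exactly feasible rounding with error $O(h)$ is possible. Neither statement assumes any structure of the control.
- *Necessary and sufficient conditions:* In Sections 5 and 6 we add a *junction inequality*. At regular points, the resulting conditions characterize first-order optimality, and they fail exactly when rounding can beat the relaxed value to first order.
- *One active constraint:* In Section 7 we reduce the conditions to linear ones in this case.
- *Several active constraints:* In Section 8 we prove that the conditions are undecidable at regular points.

Section 9 summarizes the results and their limits.

**Notation.** We write $e_i$ for unit vectors, $\mathbf 1$ for the vector of ones, and $F=(f_1,\dots,f_M)$. The support of a vector is the set of indices of its nonzero entries. The support of a function $\alpha_i\ge0$ is the closed support of the measure $\alpha_i\,dt$. The width $h$ of a grid is the length of its longest cell.

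## 2. Partial Outer Convexification and Rounding with a Margin

A *relaxed control* is a measurable map $\alpha$ from $[0,T]$ to the unit simplex in $\mathbb R^M$. It is *binary* if its values are unit vectors. Its trajectory $x_\alpha$ solves $\dot x=F(x)\alpha$, $x(0)=x^0$. The relaxation of [12] reads

$$
\text{(RC-VC)}\qquad \min_\alpha\ J(\alpha):=\phi(x_\alpha(T))\quad\text{s.t.}\quad \alpha_i\,c_k(x_\alpha)\ge0\ \text{ a.e.},\quad i\in I_k,\ 1\le k\le m .
$$

Its feasible binary controls are the feasible points of (MIOCP). Throughout, "feasible" means exactly feasible.

**Assumption 2.1.** *The functions $f_i,c_k,\phi$ are $C^2$. All trajectories $x_\alpha$ exist on $[0,T]$ and lie in one compact set.*

We measure distances by the integrated control deviation
$$d(\alpha,\beta):=\max_t\Big\|\int_0^t(\alpha-\beta)\,ds\Big\|_\infty .$$
Since $F(x_\alpha(\cdot))$ is Lipschitz, integration by parts and Grönwall's lemma give, as in [12, 19],
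$$\|x_\alpha-x_\beta\|_\infty\le C\,d(\alpha,\beta).\tag{2.1}$$

Let $S_k(\alpha):=\bigcup_{i\in I_k}\operatorname{supp}\alpha_i$. We say that $\alpha$ has *margin* $\eta$ if $c_k(x_\alpha)\ge\eta$ on $S_k(\alpha)$ for all $k$. Feasibility is the same as margin $0$.

On a cell $(t_{j-1},t_j)$, the rounding rule SUR-SOS-VC considers the modes for which $\alpha_i$ has positive integral over the cell. It selects one that maximizes $\int_0^{t_j}\alpha_i-\int_0^{t_{j-1}}\omega_i$. For every relaxed control and every grid, the resulting binary control satisfies $d(\omega,\alpha)\le(M+1)h$, see [12, Lemma 5.7 and Theorem 8.3] and [15].

**Lemma 2.2 (Rounding with a Margin).** *There is $C_0$ such that, if $\alpha$ has margin $\eta$, then its rounding $\omega$ has margin $\eta-C_0h$ and $|J(\omega)-J(\alpha)|\le C_0h$.*

*Proof.* Every point of $S_k(\omega)$ is within $h$ of $S_k(\alpha)$. Apply (2.1) and the Lipschitz continuity of the trajectories. □

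**Definition 2.3 (Optimality Notions).** *A feasible $\bar\alpha$ is*

- *a* local minimizer *if $J(\alpha)\ge J(\bar\alpha)$ for all feasible $\alpha$ with $d(\alpha,\bar\alpha)$ small;*
- stationary *if $J(\alpha)\ge J(\bar\alpha)-o(d(\alpha,\bar\alpha))$ for feasible $\alpha$ as $d(\alpha,\bar\alpha)\to0$;*
- beaten by rounding *if there are $C,h_0>0$ such that every grid of width $h\le h_0$ carries a feasible binary control $\omega$, constant on its cells, with*
$$d(\omega,\bar\alpha)\le Ch,\qquad J(\omega)\le J(\bar\alpha)-h .$$

By (2.1), strong local minimizers in the classical sense are local minimizers. Local minimizers are stationary, and stationary points are not beaten by rounding. A binary control that is locally optimal only among feasible binary controls is not beaten by rounding either.

## 3. An Example in Which Rounding Beats the Relaxation

Let $T=1$, $x^0=(0,0)$, and
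$$f_1=(-1,-1),\qquad f_2=(1,-1),\qquad f_3=(0,2).$$
Mode 3 requires $x_1\ge0$. The objective, which an additional state puts into Mayer form, is
$$J=\int_0^1\big(2x_1+x_1^2+x_2^2\big)\,dt .$$

The control $\bar\alpha\equiv\frac13\mathbf 1$ has $x\equiv0$ and $J=0$. A feasible $\alpha$ with $\|\alpha-\bar\alpha\|_{L^\infty}<\frac13$ uses mode 3 almost everywhere. Hence $x_1\ge0$, and $J(\alpha)>0$ unless $\alpha=\bar\alpha$. So $\bar\alpha$ is a strict local minimizer of the finite-dimensional relaxed problem on every grid.

Now round $\bar\alpha$ on the uniform grid with $h=1/(3N)$, breaking ties by the smallest index. The result is the periodic sequence $1,2,3,1,2,3,\dots$. In each period $x_1$ falls to $-h$, returns to $0$, and stays there while mode 3 runs. The rounded control is therefore feasible, and
$$J(\omega)=-\tfrac23h+\tfrac{14}9h^2<J(\bar\alpha).$$

The gain comes from the order in which the modes are used. Their proportions do not change. Complete optimality conditions must therefore take orders into account.

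## 4. A Maximum Principle with a Cycle Inequality

Fix a feasible $\bar\alpha$ with trajectory $\bar x$. The active constraints and the admissible modes at time $t$ are
$$\mathcal K(t):=\{k: c_k(\bar x(t))=0\},\qquad \Omega(t):=\{i: c_k(\bar x(t))\ge0\text{ whenever }i\in I_k\}.$$
Let $V(t)$ be the matrix with entries $\nabla c_k\cdot f_i$ for $k\in\mathcal K(t)$ and $i\in\Omega$, and let $v_i(t)$ be its columns. Here and below, omitted arguments are $\bar x(t)$. Put
$$A:=\sum_i\bar\alpha_iDf_i,\qquad [a,b]:=\sum_{i,j}a_ib_j\,(Df_j\,f_i-Df_i\,f_j)\quad(a,b\in\mathbb R^M).$$
The derivative of a Lipschitz function vanishes a.e. on its zero set. Together with feasibility, this gives
$$\operatorname{supp}\bar\alpha(t)\subseteq\Omega(t),\qquad V(t)\bar\alpha(t)=0\qquad\text{for a.e. }t.\tag{4.1}$$

**Definition 4.1 (Multipliers).** *Let $\lambda\ge0$ and $H\in\mathbb R$. Let $\mu_k\ge0$ be finite measures on $\{t:k\in\mathcal K(t)\}$, with $(\lambda,\mu)\ne0$. Define*
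$$p(t)=\lambda\nabla\phi(\bar x(T))+\int_t^TA^\top p\,ds-\sum_k\int_{(t,T]}\nabla c_k\,d\mu_k,$$
$$\sigma_i:=p\cdot f_i-H,\qquad B_t(a,b):=p(t)\cdot[a,b].$$
*We call $(\lambda,H,\mu)$ a* multiplier *if $\sigma_i\bar\alpha_i=0$ a.e. for all $i$.*

By Fubini's theorem, every Lipschitz $z$ with $z(0)=0$ satisfies
$$\lambda\nabla\phi\cdot z(T)-\sum_k\int\nabla c_k\cdot z\,d\mu_k=\int_0^Tp\cdot(\dot z-Az)\,dt.\tag{4.2}$$

**Definition 4.2 (Words and Cycles).** *A* word *at time $t$ consists of a point $g^0\in\mathbb R^{\mathcal K(t)}$ and* letters *$w^1,\dots,w^L\in\mathbb R^M_+$ supported in $\Omega(t)$. We put $g^l:=g^{l-1}+V(t)w^l$.*

*Mode $i$ is* allowed at $g$ *if $g_k\ge0$ for all $k\in\mathcal K(t)$ with $i\in I_k$. The word is* feasible *if, for each $l$, every mode in the support of $w^l$ is allowed at $g^{l-1}$ and at $g^l$.*

*A* cycle *of period $P>0$ is a feasible word with $g^0=g^L=0$ and $\sum_lw^l=P\bar\alpha(t)$.*

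A letter lists the running times of modes used simultaneously, and $g$ records the linearized constraint values. A cycle is thus a feasible reordering of the mixture $\bar\alpha(t)$. The *cycle inequality* at $t$ is
$$\sum_{l<l'}B_t(w^l,w^{l'})\ge0\quad\text{for every cycle at }t.\tag{CYC}$$
If no constraint is active, the letters can be permuted freely. Then (CYC) reduces to Goh's condition that $B_t$ vanish on the modes in use.

Choose closed *windows* $W_i$ with $\operatorname{supp}\bar\alpha_i\subseteq W_i\subseteq\{t:i\in\Omega(t)\}$, and put $W^k:=\bigcup_{i\in I_k}W_i$. A multiplier is *extremal* for these windows if $\operatorname{supp}\mu_k\subseteq W^k$, $\sigma_i\ge0$ a.e. on $W_i$, and (CYC) holds for a.e. $t$.

**Theorem 4.3 (Multipliers or Exact Rounding).** *For every feasible $\bar\alpha$ and every choice of windows, the following hold.*

1. *If $\bar\alpha$ is not beaten by rounding, then an extremal multiplier exists.*
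2. *If no extremal multiplier has $\lambda=0$, then every sufficiently fine grid carries a feasible binary control $\omega$ with $d(\omega,\bar\alpha)=O(h)$.*

We will need part 1 in a slightly larger setting. Let $\bar u$ on $[0,S]$ be either $\bar\alpha$ itself, or $\bar\alpha$ with a *pause* inserted, that is, an interval on which $\bar u=0$. Windows, multipliers, and cycles make sense with $(\bar u,S)$ in place of $(\bar\alpha,T)$, and we prove the theorem for these. Inserting pauses is the time change of Dubovitskii and Milyutin [6]. Producing Lie brackets by reordering is classical for unconstrained arcs, see [9, 13].

*Proof.* A bounded $u:[0,S]\to\mathbb R_+^M$ with $\int\mathbf 1\cdot u=T$ defines a relaxed control $\alpha$ by
$$t(s):=\int_0^s\mathbf 1\cdot u,\qquad\int_0^{t(s)}\alpha=\int_0^su .$$
Then $x_u(s):=x_\alpha(t(s))$ solves $x'=F(x)u$. A margin of $u$ is a margin of $\alpha$, and $d(\alpha,\bar\alpha)\le C\max_s\|\int_0^s(u-\bar u)\|$. So we may work with such functions $u$.

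*Step 1: Variations.* Let $\mathcal D$ be the set of bounded $\beta$ such that $\beta_i=0$ off $W_i$ and $\bar u+\varepsilon\beta\ge0$ for small $\varepsilon>0$. It is a convex cone containing $\pm\bar u$.

A *cycle field* is a measurable choice of a cycle $w(s)$ for a.e. $s$, with a fixed number of letters and a fixed rational period $P$. Its *drift* is
$$b(s):=\frac1{2P}\sum_{l<l'}[w^l(s),w^{l'}(s)].$$
By (4.1), the single letter $\bar u(s)$ is a cycle field with drift zero. Scaling a cycle scales its drift, and repeating it preserves the drift. Concatenating two cycles of equal period averages their drifts, since $[\bar u,\bar u]=0$. Hence the set of drifts is closed under sums and positive rational multiples.

A *variation* is the solution of
$$z'=Az+F\beta+b,\qquad z(0)=0,$$
where $b$ is a drift, $\beta\in\mathcal D$, and $\int\mathbf 1\cdot\beta=0$. Let $\Sigma_k:=\{s\in W^k:c_k(\bar x(s))=0\}$.

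*Step 2: Realization.* Suppose a variation has $\nabla c_k\cdot z>0$ on $\Sigma_k$ for all $k$. For some $\eta>0$ and all small $\varepsilon$, we construct a control with margin $\eta\varepsilon$ at distance $O(\varepsilon)$ from $\bar\alpha$. If also $\nabla\phi\cdot z(S)<0$, its objective will be at most $J(\bar\alpha)-\eta\varepsilon$.

The theorems of Lusin and Egorov give a compact set $E$, with complement of arbitrarily small measure, with these properties:

- on $E$, (4.1) holds and $w(s)$ is a cycle;
- $\bar u$ and $w$ are continuous on $E$, and $\mathcal K(s)$ and $\operatorname{supp}\bar u(s)$ are locally constant on $E$;
- $\int_{|s'-s|\le r}|\bar u(s')-\bar u(s)|\,ds'=o(r)$ uniformly for $s\in E$.

Replace $b$ by $1_Eb$ in the equation for $z$. If the complement of $E$ is small enough, the strict inequalities persist. By compactness there is $\eta>0$ such that, for small $\varepsilon$,
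$$c_k(\bar x)+\varepsilon\nabla c_k\cdot z\ge2\eta\varepsilon\quad\text{on }W^k.\tag{4.3}$$

Cut $[0,S]$ into blocks of length $P\varepsilon$ and a shorter remainder. We modify $\bar u+\varepsilon\beta$ on each block $Q$ that contains a point $s_Q\in E$. Its integral over $Q$ is $Y_Q=\varepsilon P\bar u(s_Q)+o(\varepsilon)$. The positive entries of $\bar u$ are bounded away from zero on $E$. Hence there is $\kappa=1-o(1)$, independent of $Q$, with
$$r_Q:=Y_Q-\kappa\varepsilon P\bar u(s_Q)\ge0,\qquad r_Q=o(\varepsilon).$$
Replace the control on $Q$ by $L+1$ constant pieces of equal length, with integrals
$$r_Q,\ \kappa\varepsilon w^1(s_Q),\ \dots,\ \kappa\varepsilon w^L(s_Q).$$
Call the result $u$. Block integrals are preserved, so $\int_0^s(u-\bar u)=O(\varepsilon)$ and $x_u-\bar x=O(\varepsilon)$.

For a bounded control on $Q$ with running integral $Y$, Taylor expansion gives the flow over $Q$ as
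$$\xi\mapsto\xi+FY_Q+\tfrac12D(FY_Q)\,FY_Q+\tfrac12\int_Q[Y,Y']\,ds+O(\varepsilon^3),$$
with all fields evaluated at $\xi$. The bracket term is $o(\varepsilon^2)$ before the modification and $\varepsilon|Q|\,b(s_Q)+o(\varepsilon^2)$ after it. We transport these differences by the flow of $\bar u+\varepsilon\beta$, whose derivative converges uniformly to the fundamental matrix of $A$. Since $E$ is compact, $\sum_Q1_Q\,b(s_Q)\to1_Eb$ in $L^1$. Summing over the blocks gives
$$x_u=\bar x+\varepsilon z+o(\varepsilon)$$
uniformly outside the interiors of the modified blocks. This proves the claim about the objective, after decreasing $\eta$ if necessary. By (4.3), it also proves the margin outside these blocks.

Now let a mode of $I_k$ be used inside a modified block $Q$. Then $Q$ meets $W^k$. There are two cases.

- If $k\notin\mathcal K(s_Q)$, then $|c_k(\bar x(s_Q))|$ is bounded below uniformly in $Q$. Since $Q$ meets $W^k$, the value is positive, and the margin follows.
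- If $k\in\mathcal K(s_Q)$, then $c_k(\bar x)=o(\varepsilon)$ on $Q$ by (4.1). So (4.3) gives $(\nabla c_k\cdot z)(s_Q)\ge2\eta-o(1)$. On the piece belonging to letter $l$,
$$c_k(x_u)=\varepsilon\big((\nabla c_k\cdot z)(s_Q)+g_k\big)+o(\varepsilon)$$
with $g$ on the segment from $g^{l-1}$ to $g^l$. On the first piece the same holds with $g=0$. Since the cycle is feasible, $g_k\ge0$ wherever a mode of $I_k$ is used.

Thus $u$ has margin $\eta\varepsilon$. Take $\varepsilon=(C_0+1)h/\eta$ and apply Lemma 2.2. We obtain a feasible binary control at distance $O(h)$. If $\nabla\phi\cdot z(S)<0$, its objective is at most $J(\bar\alpha)-h$.

*Step 3: Separation.* As $z$ ranges over the variations, the vectors
$$\big(-\nabla\phi\cdot z(S),\ (\nabla c_k\cdot z)_k\big)\in\mathbb R\times\prod_kC(\Sigma_k)$$
form a set whose closure is a convex cone, by Step 1. If $\bar\alpha$ is not beaten by rounding, Step 2 shows that this cone misses the open cone of strictly positive elements. Separation and (4.2) give a nonzero $(\lambda,\mu)\ge0$, with $\mu_k$ supported in $\Sigma_k$, such that
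$$\int p\cdot(F\beta+b)\,ds\ge0\quad\text{for all variations.}\tag{4.4}$$

Put $H:=T^{-1}\int p\cdot F\bar u$. For $\beta\in\mathcal D$, apply (4.4) to $\beta-T^{-1}(\int\mathbf 1\cdot\beta)\,\bar u$ and $b=0$. This gives $\int\sigma\cdot\beta\ge0$. Hence $\sigma_i\ge0$ a.e. on $W_i$, and $\beta=-\bar u$ yields $\sigma_i\bar u_i=0$ a.e.

Suppose (CYC) fails on a set of positive measure. By scaling, it then fails on such a set for cycles of period one with some fixed number $L$ of letters. Being a violating cycle is a Borel condition on $(s,w)$, so violating cycles can be selected measurably. Elsewhere use $L$ letters $\bar u(s)/L$. This cycle field contradicts (4.4) with $\beta=0$, which proves part 1.

For part 2, omit the objective coordinate. Either Step 2 applies, or the same separation gives an extremal multiplier with $\lambda=0$. □

*Remark 4.4.* By part 2, a positive gap between the optimal values of (MIOCP) and (RC-VC) forces every relaxed minimizer to have an extremal multiplier with $\lambda=0$. This is the counterpart, for mode-dependent constraints, of the gap criteria in [7, 17].

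## 5. Tight Optimality Conditions at Regular Points

Like other Fritz John conditions, Theorem 4.3 can hold trivially, for example with an atom at $t=0$. We now introduce a constraint qualification under which a converse holds.

Call $t$ a *contact time* if $\mathcal K(t)\ne\emptyset$. A set $U$ of modes is *left spanning* at $t$ if the vectors $v_i(t)$, $i\in U$, span $\mathbb R^{\mathcal K(t)}$ and, for some $\eta>0$, we have $\bar\alpha_i\ge\eta$ a.e. on $(t-\eta,t)$ for all $i\in U$. *Right spanning* sets are defined likewise. A contact time in $(0,T)$ is *ordinary* if some set is both left and right spanning. All other contact times are *junctions*.

**Definition 5.1 (Regular Points).** *A feasible $\bar\alpha$ is* regular *if $0$ is not a contact time and the following hold at every junction $t$, on each side of $t$ that lies in $[0,T]$.*

- *(R1) There is a spanning set for that side, denoted $U^-$ or $U^+$, and the other components of $\bar\alpha$ vanish a.e. near $t$ on that side. If $t=T$, the vectors $(v_i(T),1)$, $i\in U^-$, span $\mathbb R^{\mathcal K(T)}\times\mathbb R$, and we put $U^+:=\emptyset$.*
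- *(R2) For each $k\in\mathcal K(t)$, either $c_k(\bar x(s))\ge0$ for all $s$ near $t$ on that side, or there is $\eta>0$ with $c_k(\bar x(s))\le-\eta|s-t|$ for all such $s$.*

In words, the modes in use must be able to move the active constraints independently. This covers transversal switches triggered by a constraint, and boundary arcs of first-order constraints on which a spanning set keeps weights bounded away from zero. The control may be merely measurable, and the contact set may have infinitely many components.

For $s$ near $t$ we have $\mathcal K(s)\subseteq\mathcal K(t)$, and full rank persists. So all contact times in a punctured neighborhood of a contact time are ordinary. By compactness, a regular point has finitely many junctions.

**Lemma 5.2 (Uniqueness of the Multiplier).** *At a regular point every multiplier has $\lambda>0$, and at most one has $\lambda=1$. Its measure $\mu$ consists of a bounded density $\dot\mu$ and of atoms $\nu$ at the junctions. Hence $\sigma$ is Lipschitz between junctions. At a junction, $\sigma^+:=\sigma(t)$ and $\sigma^-:=\sigma(t-)$ satisfy $\sigma^+=\sigma^-+V^\top\nu$, and $\sigma_i^\pm=0$ for $i\in U^\pm$.*

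*Proof.* We allow signed $\lambda$ and $\mu$, so that differences of multipliers are included. The equation for $p$ gives
$$d\sigma_i=B_t(\bar\alpha,e_i)\,dt+\sum_k(\nabla c_k\cdot f_i)\,d\mu_k.\tag{5.1}$$
Near an ordinary time, and on either open side of a junction, $\sigma_i$ vanishes identically for $i$ in a spanning set. Solving (5.1) for $d\mu$ and using compactness gives $|d\mu|\le C|p|\,dt$ off the junctions. This proves the statements about the form of $\mu$ and $\sigma$.

It remains to show that $\lambda=0$ implies $H=0$ and $\mu=0$. We have $p(T)=0$. If $T$ is not a contact time, then $p=0$ near $T$, and $\sigma\cdot\bar\alpha=0$ gives $H=0$. If $T$ is a junction, then $0=\sigma_i^-=-H-\nu\cdot v_i$ for $i\in U^-$, and (R1) gives $H=0$ and $\nu=0$. By Grönwall's lemma, $p$ and $\dot\mu$ vanish back to the preceding junction. There $0=\sigma_i^-=-\nu\cdot v_i$ for $i\in U^-$, so $\nu=0$. Induction over the junctions finishes the proof. □

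**Theorem 5.3 (Complete First-Order Conditions).** *For a regular $\bar\alpha$, the following are equivalent.*

*(a) $\bar\alpha$ is stationary.*

*(b) $\bar\alpha$ is not beaten by rounding.*

*(c) There is a multiplier with $\lambda=1$ and $\operatorname{supp}\mu_k\subseteq S_k(\bar\alpha)$ that satisfies (CYC) for a.e. $t$, the minimum condition*
$$\sigma_i(t)\ge0\quad\text{for all }i\in\Omega(t)\text{ and all }t\text{ other than junctions},\tag{MIN}$$
*and, at every junction, the junction inequality*
$$\nu\cdot g^0+\sigma^+\cdot(w^1+\dots+w^L)\ge0\tag{JUN}$$
*for every feasible word such that the modes of $U^-$ are allowed at $g^0$ and those of $U^+$ are allowed at $g^L$.*

Stationarity against feasible binary controls alone lies between (a) and (b), so it is equivalent to them as well. Thus (MIOCP) and (RC-VC) have the same first-order theory at regular points.

*Proof of (a)⇒(b)⇒(c).* The first implication is immediate. Assume (b). Theorem 4.3 with $W_i=\operatorname{supp}\bar\alpha_i$ and Lemma 5.2 give the multiplier, its support, and (CYC).

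Fix $t\in[0,T]$ and a feasible word at $t$. Insert the pause $[t,t+L]$ and assign its $l$-th closed unit interval to the letter $w^l$. Let $W_i$ consist of $\operatorname{supp}\bar u_i$ and the intervals whose letters contain mode $i$. Theorem 4.3 gives an extremal multiplier for $\bar u$, with measure $\hat\mu$ and switching functions $\hat\sigma$.

On the pause, $\bar x$ is constant and $A=0$. Collapsing the pause to a point therefore turns this multiplier into a multiplier for $\bar\alpha$. By Lemma 5.2 it is, after normalization, the one already found. So $\hat\mu$ has mass $\nu:=\mu(\{t\})$ on the pause, and there
$$\hat\sigma(s)=\sigma(t)-V^\top\hat\mu\big((s,t+L]\big).$$
Let $w(s)$ be the letter assigned to $s$, and let $g(s)$ interpolate the points $g^l$ linearly. Since $\hat\sigma_i\ge0$ a.e. on $W_i$, Fubini's theorem gives
$$0\le\int_t^{t+L}\hat\sigma\cdot w\,ds=\sigma(t)\cdot\sum_lw^l+\nu\cdot g^0-\sum_k\int_{[t,t+L]}g_k\,d\hat\mu_k.$$

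If $t$ is not a junction, then $\nu=0$. The single letter $e_i$ with a large $g^0$ gives (MIN).

If $t$ is a junction, consider a point of $\operatorname{supp}\hat\mu_k$ in the pause. By (R1), it lies in an interval whose letter contains a mode of $I_k$, or it is the left end and $I_k$ meets $U^-$, or it is the right end and $I_k$ meets $U^+$. For the words in (JUN), $g_k\ge0$ in each case. This proves (JUN). □

## 6. Sufficiency of the Conditions

To prove (c)⇒(a), we expand the objective and magnify a competing control by the reciprocal of its distance from $\bar\alpha$. We then convert the magnified pieces into words. Two lemmas prepare the argument.

**Lemma 6.1 (Expansion of the Objective).** *Take a multiplier with $\lambda=1$. For a relaxed control $\alpha$, let $y(t):=\int_0^t(\alpha-\bar\alpha)$ and $\varepsilon:=d(\alpha,\bar\alpha)$. Then*
$$J(\alpha)-J(\bar\alpha)=\int\sigma\cdot\alpha\,dt+\sum_k\int c_k(x_\alpha)\,d\mu_k+\frac12\int B_t(y,\dot y)\,dt+O(\varepsilon^2).$$

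*Proof.* By (2.1), $z:=x_\alpha-\bar x$ is $O(\varepsilon)$, and
$$\dot z-Az=F\dot y+\sum_j\dot y_j\,Df_j\,z+O(\varepsilon^2).$$
Insert this into (4.2). The left side equals $J(\alpha)-J(\bar\alpha)-\sum_k\int c_k(x_\alpha)\,d\mu_k+O(\varepsilon^2)$. Moreover $p\cdot F\dot y=\sigma\cdot\alpha$ a.e.

The function $z-Fy$ and its derivative are $O(\varepsilon)$, and $p$ has bounded variation. Integration by parts therefore lets us replace $z$ by $Fy$ in the remaining term, with error $O(\varepsilon^2)$. That term becomes
$$\sum_{i,j}\int y_i\dot y_j\;p\cdot Df_jf_i\,dt .$$
The part of the coefficients that is symmetric in $(i,j)$ multiplies $\frac12\frac d{dt}(y_iy_j)$. It contributes $O(\varepsilon^2)$ after another integration by parts. The antisymmetric part contributes $\frac12\int B_t(y,\dot y)$. □

A *path* at time $t$ is a pair $(u,g)$ on a compact interval, where $u\ge0$ is bounded and measurable, $u(s)$ is supported in $\Omega(t)$, and $g'=V(t)u$. It is *$\eta$-feasible* if, for a.e. $s$, every mode with $u_i(s)>0$ is allowed at $g(s)+\eta\mathbf 1$.

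Such a path can be turned into a feasible word. Replace $u$ by its averages on a partition of mesh $\rho$, and add $(\eta+O(\rho))\mathbf 1$ to $g$. We call this *discretizing* the path.

**Lemma 6.2 (Lifting an End).** *Let $U\subseteq\Omega(t)$ be such that the $v_i(t)$, $i\in U$, span $\mathbb R^{\mathcal K(t)}$, and let $K>0$. There is $K'$ with the following property. Suppose an $\eta$-feasible path begins with $n\ge K'$ consecutive intervals, on each of which every $u_i$, $i\in U$, has integral at least one. Then these components can be multiplied on these intervals by factors in $[0,2]$ so that:*

- *the initial value of $g$ increases by $K\mathbf 1$;*
- *the path is unchanged after these intervals;*
- *the path is $(\eta+K'/n)$-feasible, and $u$ changes by at most $K'$ in $L^1$.*

*The same holds at the final end.*

*Proof.* Choose $\xi$ supported in $U$ with $V\xi=K\mathbf 1$. On each of the $n$ intervals, rescale $u_i$ so that its integral decreases by $\xi_i/n$. At the end of the $j$-th interval, $g$ is then raised by $(1-j/n)K\mathbf 1\ge0$. Inside that interval the change differs from this by $O(1/n)$. For the final end, increase the integrals instead. □

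*Proof of Theorem 5.3, (c)⇒(a).* Suppose there is a sequence of feasible controls $\alpha$ with $\varepsilon:=d(\alpha,\bar\alpha)\to0$ along which $(J(\alpha)-J(\bar\alpha))/\varepsilon$ stays below a negative constant.

Let $\eta$ be a common constant for (R1) and (R2). Fix a large integer $n$, put $R:=3n/\eta$, and let $\mathcal N$ be the set of times within $R\varepsilon$ of a junction. By Lemma 6.1, $J(\alpha)-J(\bar\alpha)=E_1+E_2+E_3+O(\varepsilon^2)$, where
$$E_1:=\int_{[0,T]\setminus\mathcal N}\sigma\cdot\alpha\,dt,\qquad E_2:=\int_{\mathcal N}\sigma\cdot\alpha\,dt+\sum_{\text{junctions }t}\nu\cdot c(x_\alpha(t)),$$
$$E_3:=\int_0^T\Big(\dot\mu\cdot c(x_\alpha)+\tfrac12B_t(y,\dot y)\Big)dt .$$
We show that $E_1,E_3\ge-o(\varepsilon)$ and $E_2\ge-C\varepsilon/n-o(\varepsilon)$ along a subsequence, with $C$ independent of $n$. For large $n$ this is a contradiction.

*Step 1: The term $E_1$.* Fix $i$. Let $\theta_\varepsilon$ be the essential supremum of $\max\{-\sigma_i,0\}$ on $\{\alpha_i>0\}\setminus\mathcal N$, or zero if this set is null. We claim $\theta_\varepsilon\to0$.

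Otherwise there are times $t_\varepsilon\to t$ outside $\mathcal N$ at which $\sigma_i$ is below a negative constant and $c_k(\bar x(t_\varepsilon))\ge-C\varepsilon$ whenever $i\in I_k$. Then $i\in\Omega(t)$. If $t$ is not a junction, this contradicts (MIN) by continuity. If $t$ is a junction, then $|t_\varepsilon-t|\ge R\varepsilon$ excludes the second alternative of (R2) once $3n>C$. So $i\in\Omega(t_\varepsilon)$, which again contradicts (MIN).

Let $O_j$ be the components of $\{\sigma_i<0\}$ with the junctions removed. On each we have $\bar\alpha_i=0$ a.e., so $\int_{O_j}\alpha_i\le2\varepsilon$. Since $\sigma_i$ is piecewise Lipschitz, $\sum_j\sup_{O_j}|\sigma_i|<\infty$. Dominated convergence gives
$$\int_{[0,T]\setminus\mathcal N}\sigma_i\alpha_i\,dt\ge-2\varepsilon\sum_j\min\Big\{\theta_\varepsilon,\sup_{O_j}|\sigma_i|\Big\}=-o(\varepsilon).$$

*Step 2: The term $E_2$.* At a junction $t$, define a path on $[-R,R]$ by
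$$u(s):=\alpha(t+\varepsilon s),\qquad g_k(0):=c_k(x_\alpha(t))/\varepsilon\quad(k\in\mathcal K(t)).\tag{6.1}$$
If $t=T$, omit the right half throughout. For small $\varepsilon$, only modes of $\Omega(t)$ occur, and $g_k(s)=c_k(x_\alpha(t+\varepsilon s))/\varepsilon+o(1)$. So the path is $o(1)$-feasible. The contribution of $t$ to $E_2/\varepsilon$ is $\Lambda+o(1)$, where
$$\Lambda:=\sigma^-\cdot\int_{-R}^0u+\nu\cdot g(0)+\sigma^+\cdot\int_0^Ru=\nu\cdot g(-R)+\sigma^+\cdot\int_{-R}^Ru.\tag{6.2}$$

If $I_k$ meets $U^\pm$, then $c_k(\bar x)\ge0$ on that side. By (2.1), $g_k(\pm R)\ge-K$ for small $\varepsilon$, with $K$ independent of $n$. Since $\|y\|_\infty\le\varepsilon$, each mode of $U^\pm$ has integral at least one on every interval of length $3/\eta$ in the corresponding half.

Lift the left end with $U^-$ and the right end with $U^+$. This does not change $\Lambda$, by the first expression in (6.2) and Lemma 5.2. Discretizing with mesh $1/n$ changes $\Lambda$ by $O(1/n)+o(1)$ and produces a word to which (JUN) applies. The second expression in (6.2) now gives $\Lambda\ge-C/n-o(1)$.

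*Step 3: The term $E_3$.* This term does not depend on the preceding choice of $n$, so we let $n$ vary again. Let $\psi$ be the integrand of $E_3$ divided by $\varepsilon$, extended by zero. It is uniformly bounded. Let $\psi_n(t)$ be its average over $[t,t+n^2\varepsilon]$. Then $E_3/\varepsilon=\int_0^T\psi_n\,dt+o(1)$. By Fatou's lemma, applied first in $\varepsilon$ and then in $n$, it suffices to prove
$$\liminf_{\varepsilon\to0}\psi_n(t)\ge-C(t)/n\quad\text{for a.e. }t\text{ and all large }n.\tag{6.3}$$

Since $\alpha\to\bar\alpha$ weakly\*, the function $\sum_i\alpha_i1_{\{\bar\alpha_i=0\}}$ tends to zero in $L^1$. Along a subsequence, its averages over $[t,t+n^2\varepsilon]$ therefore tend to zero for a.e. $t$ and every $n$.

Fix such a $t<T$ that is not a junction and is a Lebesgue point of $\bar\alpha$, $\dot\mu$, and the functions $1_{\{\bar\alpha_i=0\}}$. Put $a:=\bar\alpha(t)$ and $U:=\operatorname{supp}a$. We may assume that (4.1) and (CYC) hold at $t$, and that $\dot\sigma_i(t)=0$ for $i\in U$. Then (5.1) gives
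$$B_t(\zeta,a)=\dot\mu(t)\cdot V\zeta\quad\text{for all }\zeta\text{ supported in }U.\tag{6.4}$$
By regularity, the $v_i(t)$, $i\in U$, span $\mathbb R^{\mathcal K(t)}$.

For a path on $[s_0,s_1]$ that uses only modes of $U$, define
$$\zeta(s):=\int_{s_0}^s(u-a),\qquad\Theta:=\int_{s_0}^{s_1}\Big(\dot\mu(t)\cdot g+\tfrac12B_t(\zeta,\zeta')\Big)ds .$$
Suppose the path is a cycle with $\zeta(s_1)=0$. Then $g=V\zeta$. With $Y(s):=(s-s_0)a+\zeta(s)$, integration by parts and (6.4) give
$$\Theta=\tfrac12\int B_t(Y,Y')\,ds=\tfrac12\sum_{l<l'}B_t(w^l,w^{l'})\ge0.\tag{6.5}$$

Now define a path on $[0,n^2]$ by (6.1), deleting the components of $u$ outside $U$. These have integral $o(1)$. Hence
$$\zeta(s)=\frac{y(t+\varepsilon s)-y(t)}\varepsilon+o(1),\qquad g_k(s)=\frac{c_k(x_\alpha(t+\varepsilon s))}\varepsilon+o(1).$$
In the rest of the proof, $\varepsilon$ is small for the given $n$, and constants may depend on $t$ but not on $n$. The path is $o(1)$-feasible. The functions $\zeta$ and $g=g(0)+V\zeta$ are $O(1)$, and $n^2\psi_n(t)=\Theta+O(1)$. We turn the path into a cycle by three operations.

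1. Each mode of $U$ has integral at least one on every interval of length $4/\min_{i\in U}a_i$. Using $n$ such intervals at each end, lift both ends into the nonnegative orthant. The end zones have length $O(n)$. Between them, $g$ is unchanged and $\zeta$ is shifted by a bounded constant. So $\Theta$ changes by $O(n)$.
2. Discretize with mesh $1/n$. The resulting word is feasible and has $g^0,g^L\ge0$. On each of the $n^3$ pieces, $\Theta$ changes by $O(n^{-2})$, so the total change is $O(n)$.
3. Choose a bounded $\xi$ supported in $U$ with $V\xi=g^0$. For a large enough constant $P_0$, the vectors $P_0a+\xi$ and $P_0a-\xi-\zeta(n^2)$ are nonnegative. Prepend the first and append the second, each on an interval of length $P_0$. These letters join $0$ to $g^0$ and $g^L$ to $0$ inside the orthant. They change $\Theta$ by $O(1)$.

The result is a cycle on which $\zeta$ returns to zero. By (6.5), $n^2\psi_n(t)\ge-O(n)$. This is (6.3). □

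## 7. The Case of One Active Constraint

Conditions (CYC) and (JUN) involve words of unbounded length. With a single active constraint, they have finite descriptions. The $v_i$ are then real numbers.

**Proposition 7.1 (Linear Form of the Cycle Inequality).** *Let $\mathcal K(t)=\{k\}$, let (4.1) hold at $t$, and suppose the numbers $v_i$, $i\in U:=\operatorname{supp}\bar\alpha(t)$, are not all zero. Call the constraint* evadable *if $v_i$ takes both strict signs on $U\setminus I_k$. Then (CYC) holds at $t$ if and only if there are $\gamma_i\ge0$ with*
$$B_t(e_i,e_j)=v_i\gamma_j-v_j\gamma_i\qquad(i,j\in U)\tag{7.1}$$
*and, if the constraint is evadable, $\gamma_i=0$ for $i\in U\setminus I_k$.*

*Proof.* If (7.1) holds for some real $\gamma$, summation by parts gives, for every cycle,
$$\sum_{l<l'}B_t(w^l,w^{l'})=\sum_l(g^{l-1}+g^l)\,\gamma\cdot w^l.\tag{7.2}$$
If the constraint is not evadable, no cycle has a negative $g^l$, because it could not both descend below zero and return. If it is evadable and $\gamma$ vanishes off $I_k$, every letter with $\gamma\cdot w^l>0$ has $g^{l-1},g^l\ge0$. This proves sufficiency.

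For necessity, we work in $\mathbb R^U$. Any feasible word with $g^0=g^L=0$ becomes a cycle on appending the letter $P\bar\alpha(t)-\sum_lw^l$ with $P$ large.

Let $\mathcal C:=\{w\ge0:Vw=0\}$. Letters from $\mathcal C$ may be permuted freely. Reversing a cycle of such letters changes the sign of the sum in (CYC), so the sum vanishes. Exchanging two adjacent letters then shows that $B_t$ vanishes on $\mathcal C\times\mathcal C$. Since $\mathcal C$ contains the positive vector $\bar\alpha(t)$, it spans $\ker V$. A skew form that vanishes on this hyperplane has the form (7.1), with $\gamma$ determined up to multiples of $(v_i)_i$.

Choose letters $w^\pm$ with $Vw^\pm=\pm1$. For $w\in\mathcal C$, apply (7.2) to the word $w^+,sw,w^-$ and let $s\to\infty$. This gives $\gamma\cdot w\ge0$. By Farkas' lemma, $\gamma$ can be chosen nonnegative.

In the evadable case, take $w^\pm$ supported in $U\setminus I_k$ and $w\in\mathcal C$ with support exactly $U\setminus I_k$. The word $w^-,sw,w^+$ is feasible and gives $\gamma\cdot w\le0$. Hence $\gamma$ vanishes on $U\setminus I_k$. □

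At a regular point, (6.4) and (7.1) give $\dot\mu_k=\sum_i\gamma_i\bar\alpha_i$ a.e. So the multiplier must split into nonnegative shares, one for each mode, and these shares determine all the values $p\cdot[e_i,e_j]$ on $U$.

If the differences $f_i-f_j$ are constant vectors, then $B_t(e_i,e_j)=B_t(e_i,\bar\alpha)-B_t(e_j,\bar\alpha)=\dot\mu_k(v_i-v_j)$. In this case (CYC) says that $\dot\mu_k=0$ a.e. where the constraint is evadable. The example of Section 3 starts on the boundary and so is not regular, but it shows this mechanism: its constraint is evadable and carries the density $2$.

**Proposition 7.2 (Linear Form of the Junction Inequality).** *Let $\bar\alpha$ be regular, with a multiplier that satisfies (MIN) and the support condition of Theorem 5.3. Let $t$ be a junction with $\mathcal K(t)=\{k\}$.*

1. *If $I_k$ misses $U^-\cup U^+$, then (JUN) is equivalent to $\sigma^+\ge0$ on $\Omega(t)$.*
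2. *If $I_k$ meets $U^-\cup U^+$ and $t<T$, then (JUN) holds.*
3. *If $I_k$ meets $U^-$ and $t=T$, then (JUN) is equivalent to $\sigma^+\ge0$ on $\Omega(T)\setminus I_k$.*

*Proof.* The conditions in cases 1 and 3 are necessary, by words with the single letter $e_i$. In case 1 we have $\nu=0$, so the condition is also sufficient.

Suppose $I_k$ meets $U^-$. Then (MIN) gives $\sigma^-\ge0$ on $\Omega(t)$. Also $\sigma^+\ge0$ on $\Omega(t)\setminus I_k$, by (MIN) if $t<T$ and by hypothesis if $t=T$. Let $l$ be the index of the last letter containing a mode of $I_k$, or $0$ if there is none. Then $g^l\ge0$, and the left side of (JUN) equals
$$\sigma^-\cdot\sum_{l'\le l}w^{l'}+\nu g^l+\sigma^+\cdot\sum_{l'>l}w^{l'}\ge0 .$$
If $I_k$ meets $U^+$, split before the first such letter and argue symmetrically. □

## 8. Undecidability in the Presence of Several Constraints

Consider rational vectors $v_1,\dots,v_M$ spanning $\mathbb R^m$, nonempty sets $I_k$, and a positive vector $q\in\mathbb Q^m$. Let $a$ be a positive rational point of the simplex with $\sum_ia_iv_i=0$. These data define the problem
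$$\min\int_0^3(t-2)_+^3\;q\cdot z\,dt\quad\text{s.t.}\quad\dot z=\sum_i\alpha_iv_i,\quad z(0)=0,\quad\alpha_i\big(z_k+(1-t)_+^3\big)\ge0\ \ (i\in I_k).\tag{8.1}$$
With time and cost as additional states, it has the form (RC-VC) and satisfies Assumption 2.1.

The control $\bar\alpha\equiv a$ has $z\equiv0$. It is regular, with contact set $[1,3]$ and only one junction, $T=3$. It minimizes $J$ among feasible controls with $\|\alpha-\bar\alpha\|_{L^\infty}<\min_ia_i$. In particular, it is a local minimizer of the relaxed problem on every grid.

**Theorem 8.1 (Undecidability).** *No algorithm decides from the data of (8.1) whether $\bar\alpha$ is stationary, even for $m=162$ and $M=427$. The same holds for being a local minimizer and for being beaten by rounding.*

We use the following form of the emptiness problem for probabilistic automata. Put $\pi:=e_2$ and $b:=e_1-\frac1{20}\mathbf 1$ in $\mathbb R^{20}$. Given two rational column-stochastic $20\times20$ matrices $\Pi_1,\Pi_2$, it is undecidable whether some product $\Pi$ of them satisfies $b\cdot\Pi\pi>0$. See Rote [18, Theorem 6], based on Hirvensalo [11]. Admitting the empty product makes no difference.

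Blondel and Tsitsiklis [4] used the emptiness problem for a threshold question on matrix products. Undecidability of reachability for constant-rate systems is known from [3, 14]. The additional difficulty here comes from regularity. A competing control can buy slack in every constraint at a linear price, so the simulation must tolerate errors.

*Proof.* The multiplier of $\bar\alpha$ has density $(t-2)_+^3\,q$, no atoms, and $\sigma\equiv0$. So (MIN) and (JUN) hold. Moreover $B_t(e_i,e_j)=(t-2)_+^3\,q\cdot(v_i-v_j)$. As in (7.2), condition (CYC) amounts to
$$\sum_l(\mathbf 1\cdot w^l)\;q\cdot(g^{l-1}+g^l)\ge0\quad\text{for every cycle.}\tag{8.2}$$

*Step 1: The construction.* Let $z=(X^0,\dots,X^3,Z^0,\dots,Z^3,r,G)$, with $X^j,Z^j\in\mathbb R^{20}$ and $r,G\in\mathbb R$. We call the $X^j$ *registers*. They are connected by the edges
$$0\to1,\qquad0\to2,\qquad1\to3,\qquad2\to3,\qquad3\to0 .$$
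The matrices $\Pi_{jj'}$ on these edges are $\Pi_1$, $\Pi_2$, and three identity matrices, in this order.

The table lists the *machine modes*. Velocities of $X$ and $r$ that are not listed are zero. The velocities of $Z$ and $G$ are chosen so that $X+Z$ and $G+r-b\cdot X^0$ stay constant. Every machine mode requires $X\ge0$.

| Mode | Velocity | Further requirements |
|---|---|---|
| transfer $j\to j'$, for $1\le\ell\le20$ | $\dot X^j=-e_\ell,\ \dot X^{j'}=\frac12\Pi_{jj'}e_\ell$ | $Z^{j''}\ge0$ for $j''\notin\{j,j'\}$ |
| source | $\dot X^0=\pi$ | $Z^1,Z^2,Z^3\ge0$ |
| pay | $\dot r=1$ | $Z^1,Z^2,Z^3\ge0$ and $G\ge0$ |
| drain | $\dot r=-1$ | none |

In addition there are $2m$ *service modes*, with velocities $\pm e_k$. Each requires $z\ge0$. This gives $m=162$ and $M=103+324=427$. The service modes can balance any weights on the machine modes, so a suitable $a$ can be computed. Finally put
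$$\delta(z):=2\,\mathbf 1\cdot(X+Z)+G+r-b\cdot X^0,\qquad q\cdot z:=13\,\delta(z)-r .$$
All coefficients of $\delta$ are at least one, so $q>0$. Machine modes preserve $\delta$.

*Step 2: If some product has $b\cdot\Pi\pi>0$, then $\bar\alpha$ is beaten by rounding.* For small $\eta>0$, build a word as follows.

1. Move by a service letter from $0$ to $X=0$, $Z=\eta\mathbf 1$, $r=0$, $G=\eta$.
2. Run the source for unit time.
3. Move the content around the graph, one round for each factor of $\Pi$, with letters that each empty one register. Afterwards $X^0$ is a positive multiple of $\Pi\pi$, and $\gamma:=b\cdot X^0>0$ does not depend on $\eta$.
4. Pay for time $\gamma$, then drain for time $\gamma$.
5. Perform further rounds until $\|X^0\|_1\le\eta$. The state is then nonnegative, and a service letter returns it to $0$.

This word is feasible. Appending $Pa-\sum_lw^l$ with $P$ large makes it a cycle, and this last letter contributes nothing to (8.2). Each transfer halves the content, so the total running time of the other letters is bounded independently of $\eta$. Along the word, $\delta=O(\eta)$. The sum in (8.2) is therefore $O(\eta)-2\gamma^2<0$. Lemma 5.2 and Theorem 5.3 give the claim.

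*Step 3: If no product has $b\cdot\Pi\pi>0$, then $\bar\alpha$ is a local minimizer.* Let $\alpha$ be feasible with $d(\alpha,\bar\alpha)<\frac12\min_ia_i$. It uses a service mode during $[1,2]$, so $z\ge0$ at some time in $[1,2]$. It suffices to show $r\le13\,\delta$ at every $\tau_1\in[2,3]$.

Let $\tau_0\le\tau_1$ be the last time with $z\ge0$. We may assume $\tau_0<\tau_1$. On $(\tau_0,\tau_1]$ only machine modes run. Hence $\delta$ is constant there, and
$$X+Z\ge0,\qquad\mathbf 1\cdot(X+Z)\le\delta,\qquad G+r-b\cdot X^0\le\delta .$$
Call a register *small* if its $\ell^1$ norm is at most $\delta$. A register with $Z^j\ge0$ is small, so all registers are small at $\tau_0$. Call a time *clean for $j$* if all registers other than $X^j$ are small. Define
$$N(\xi):=\sup_\Pi\,\max\{b\cdot\Pi\xi,0\}\qquad(\xi\in\mathbb R^{20}).$$
This function is sublinear and satisfies $N(\xi)\le\|\xi\|_1$, $N(\Pi_{jj'}\xi)\le N(\xi)$, and $N(\pi)=0$. Let $N^*<\infty$ be the supremum of $N(X^j(\tau))$ over all $j$ and all $\tau\in[\tau_0,\tau_1]$ that are clean for $j$.

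Take such a pair $(j,\tau)$ with $X^j(\tau)$ not small, and let $s<\tau$ be the last earlier time at which $X^j$ is small. On $(s,\tau]$ the registers can change only through transfers into or out of $j$, and through the source if $j=0$. So the predecessors of $j$ only decrease, and its successors only increase.

Some mode feeding $X^j$ has $s$ in its support, and its requirements hold at $s$. Since $X^j(s)$ is small too, $s$ is clean for some predecessor $j'$ of $j$. Consequently
$$X^j(\tau)=\tfrac12\Pi_{j'j}X^{j'}(s)+\theta\pi+\xi,\qquad\theta\ge0,$$
where $\xi$ collects the following terms:

- the initial content $X^j(s)$, of norm at most $\delta$;
- the correction $-\frac12\Pi_{j'j}X^{j'}(\tau)$, of norm at most $\delta/2$;
- the inflow from a second predecessor, of norm at most $\delta/2$, since that register was small at $s$;
- the outflow to at most two successors, of norm at most $2\delta$ each, since they are small at $\tau$.

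Thus $\|\xi\|_1\le6\delta$ and $N(X^j(\tau))\le\frac12N^*+6\delta$. This bound also holds if $X^j(\tau)$ is small. It follows that $N^*\le12\,\delta$.

The variable $r$ increases only in the pay mode. That mode runs only at times clean for $0$ with $G\ge0$, and at such times
$$r\le\delta+b\cdot X^0\le\delta+N^*\le13\,\delta .$$
Since $r(\tau_0)\le\delta$, we obtain $r(\tau_1)\le13\,\delta$. Hence $J(\alpha)\ge0=J(\bar\alpha)$.

By Steps 2 and 3, deciding any of the three properties would decide the emptiness problem. □

*Remark 8.2.* For a fixed number of letters, (8.2) is a first-order sentence over the reals, and hence decidable by Tarski's theorem. So (CYC) cannot be restricted to words whose length is bounded by a computable function of the data. More generally, no decidable optimality condition can be equivalent to stationarity on the class (8.1).

## 9. Summary and Outlook

At regular points, first-order optimality for (MIOCP) and its relaxation is equivalent to the maximum principle together with the cycle and junction inequalities. If these conditions fail, exactly feasible binary controls improve on the relaxed value on every sufficiently fine grid. This can happen at points that are local minimizers of every discretized relaxation. With one active constraint at a time, a linear test on the multiplier detects the failure. With many active constraints, no algorithm detects it in all cases.

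The characterization is a first-order one, and we do not give second-order sufficient conditions for local optimality. Its sufficiency part requires regularity, which excludes constraints of higher order and complementary pairs $c\ge0$, $-c\ge0$. Terminal constraints are not treated. We also do not know the smallest number of simultaneously active constraints for which the cycle inequality is undecidable.
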